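# A Short Proof of Asymptotic Normality in Minimum Distance Regression Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Koul and Ni (2004) that their minimized $L_2$ distance between a kernel smoother and a parametric regression model is asymptotically normal under the null hypothesis, with a consistently estimable variance. Their limit theorem for the minimum distance estimator is obtained on the way. The assumptions are weaker than those used in the original proof. They include a finite fourth error moment and a smooth, identifiable, nonsingular model that has a compact parameter set and holds on a neighborhood of the region of integration. The variance estimator carries the factor 2 supplied by Koul and Song (2009). The proof conditions on the design and rests on one mean square bound and Lyapunov's theorem. It needs neither a limit theorem for U-statistics nor a rate of uniform convergence for the design density estimator.

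*Keywords and Phrases:* Lack-of-fit test, kernel smoothing, quadratic form, conditioning on the design.

## 1 Introduction

This paper is concerned with the null distribution of a minimum distance lack-of-fit statistic. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Put
$$\mu(x):=E(Y|X=x),\qquad \varepsilon:=Y-\mu(X),\qquad \sigma^2(x):=E(\varepsilon^2|X=x).$$
Given measurable functions $m_\theta$, $\theta\in\Theta\subset\mathbb R^q$, and a compact set $\mathcal I\subset\mathbb R^d$, one wishes to check over $\mathcal I$ the hypothesis $H_0$ that $\mu=m_{\theta_0}$ for some $\theta_0\in\Theta$.

Kernel based tests for this problem were studied by Härdle and Mammen (1993), Zheng (1996), Koul and Ni (2004), and Guerre and Lavergne (2005), among others. Our subject is the test of Koul and Ni, henceforth K-N. Let $K,K^*$ be kernels, $h=h_n$ and $w=w_n$ window widths, and $G$ a measure with density $g$. Write $K_h(x):=h^{-d}K(x/h)$ and $K_i(x):=K_h(x-X_i)$, and define
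$$\hat f_h(x):=n^{-1}\sum_iK_i(x),\qquad \hat f_w(x):=n^{-1}\sum_iK_w^*(x-X_i),$$
$$T_n(\theta):=\int_{\mathcal I}\Big[n^{-1}\sum_iK_i(x)\big(Y_i-m_\theta(X_i)\big)\Big]^2\hat f_w^{-2}(x)\,dG(x).$$
Let $\hat\theta_n$ be a measurable minimizer of $T_n$ over $\Theta$, and let $\hat\varepsilon_i:=Y_i-m_{\hat\theta_n}(X_i)$. With the convention $0/0=0$, set
$$\hat C_n:=n^{-2}\sum_i\hat\varepsilon_i^2\int_{\mathcal I}K_i^2\hat f_w^{-2}dG,\qquad
\hat\Gamma_n:=2h^dn^{-2}\sum_{i\ne j}\Big(\hat\varepsilon_i\hat\varepsilon_j\int_{\mathcal I}K_iK_j\hat f_h^{-2}dG\Big)^2,$$
$$\kappa(v):=\int K(t)K(t+v)\,dt,\qquad \Gamma:=2\int_{\mathcal I}\frac{\sigma^4g^2}{f^2}\,dx\int\kappa^2(v)\,dv .$$

The main theorem of K-N, their Theorem 5.1, says that under $H_0$ and regularity conditions $nh^{d/2}(T_n(\hat\theta_n)-\hat C_n)$ is asymptotically $\mathcal N_1(0,\Gamma)$ and $\hat\Gamma_n$ is consistent for $\Gamma$. K-N print $\hat\Gamma_n$ without the factor 2, an omission noted by Koul and Song (2009). The printed version converges to $\Gamma/2$. We prove this theorem, and their Theorem 4.1 on $\hat\theta_n$, under the assumptions of Section 2.

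The original proof takes nine lemmas. It uses an auxiliary estimator, the continuity argument of Beran (1977), a uniform rate for $\hat f_w$ from Bosq (1998), and the central limit theorem of Hall (1984) for degenerate U-statistics. Koul and Song (2009) refer back to that proof for their extension to Berkson models, and we know of no shorter one. Three observations make all four tools unnecessary.

First, $\hat C_n$ is exactly the diagonal of the quadratic form $T_n(\hat\theta_n)$, and given the design the weight $\hat f_w^{-2}$ is not random. K-N replace $\hat f_w$ by $f$ in $T_n$ and in $\hat C_n$ separately, and each replacement calls for a rate. We leave $\hat f_w$ where it is.

Second, the weighted sum of the squared coefficients of this form is the integrated square of another kernel smoother; see (5.1). One mean square bound for smoothers therefore yields the limiting variance, the consistency of $\hat\Gamma_n$, and Lyapunov's condition.

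Third, $T_n(\theta)$ is a squared norm. The triangle inequality localizes $\hat\theta_n$, and completing a square replaces the analysis of the estimating equation.

Several of our devices are known. Guerre and Lavergne (2005) also treat off-diagonal quadratic forms conditionally on the design, assuming a bounded conditional moment of order greater than four. Cutting a localized quadratic statistic into conditionally independent cells and applying Lyapunov's theorem is the method of Robins, Li, Tchetgen Tchetgen and van der Vaart (2016). Theirs is the work closest to our Lemma 5.2, although their theorem assumes a nonrandom kernel, a bounded conditional second moment, and a regime corresponding to $nh^d\to0$. Inequality (5.3) is of the type due to Whittle (1960), and its proof uses a crude form of a martingale inequality of Rio (2009). Consistency by uniform convergence appears in Koul and Song (2009). Comparing a minimizer with that of a quadratic approximation is standard; see Pakes and Pollard (1989). Whatever is needed from these sources is proved below.

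Section 2 lists the assumptions. Section 3 proves consistency of $\hat\theta_n$ with a preliminary rate. Sections 4 and 5 derive the limit laws of $\hat\theta_n$ and $T_n(\hat\theta_n)$.

## 2 Assumptions

Put $r_n:=(nh^d)^{-1/2}$, and let $\mathcal J$ be a compact neighborhood of $\mathcal I$, however small. Numbered labels refer to the corresponding conditions of K-N. The conditions on the errors, the design and $G$ are these.

**(e2)** $E\varepsilon^2<\infty$.

**(e4)** $E\varepsilon^4<\infty$.

**(f1)** $f$ is uniformly continuous, hence bounded, and $f_0:=\inf_{\mathcal I}f>0$.

**(g)** $g$ is bounded on $\mathcal I$.

For the kernels and window widths we require:

**(k)** $K$ and $K^*$ are probability densities vanishing off $[-1,1]^d$. The kernel $K$ is symmetric and square integrable, and $K^*$ is bounded and Riemann integrable.

**(h)** $h\asymp n^{-a}$ for some $0<a<1/(2d)$. Also $w\to0$ and $nw^d/\log n\to\infty$.

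For the model we require:

**(m2)** $\int_{\mathcal I}(m_\theta-m_{\theta_0})^2dG>0$ for $\theta\ne\theta_0$.

**(m3)** For some $C,\beta>0$, $|m_\theta(x)-m_{\theta'}(x)|\le C|\theta-\theta'|^\beta$ for all $\theta,\theta'\in\Theta$ and $x\in\mathcal J$.

**(m5)** For $x\in\mathcal J$, $m_\theta(x)$ has a gradient $\dot m_\theta(x)$ for $\theta$ near $\theta_0$. The function $\dot m_{\theta_0}$ is bounded on $\mathcal J$, and for each $k<\infty$,
$$\max_{i\le n:\,X_i\in\mathcal J}\ \sup_{|\theta-\theta_0|\le kr_n}|\dot m_\theta(X_i)-\dot m_{\theta_0}(X_i)|=o_p(h^{d/2}).$$

Finally, we record the standing conventions:

**(s)** $\Theta$ is compact, $\theta_0$ is an interior point, $\Sigma_0:=\int_{\mathcal I}\dot m_{\theta_0}\dot m_{\theta_0}^TdG$ is positive definite, and $H_0$ means that $\mu=m_{\theta_0}$ on $\mathcal J$.

All of these except (e4) will be called the *basic conditions*.

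Nothing here goes beyond what K-N use. They invoke compactness of $\Theta$ in proving their Theorem 3.1, and positive definiteness of $\Sigma_0$ in proving their (4.4). Koul and Song (2009) list both explicitly. K-N state $H_0$ and the model conditions on $\mathcal I$ but apply them at every $X_i$ within a window width of $\mathcal I$, which is why $\mathcal J$ appears; see Remarks 3.1 and 5.2.

On the other hand, we do not need their second derivatives of $f$, their continuity of $\sigma^2$, their particular choice of $w$, or their restriction $a<4/(d(d+4))$. The expansion in their (m4) follows from (m5).

We shall use the classical fact (cf. Bertrand-Retali, 1978) that
$$\sup_{\mathcal I}|\hat f_w-f|=o_p(1).\tag{2.1}$$
To see it, fix $\eta>0$ and take a grid of cubes of side $\eta w$. Only $O(w^{-d})$ of them meet $\mathcal I+[-w,w]^d$, and each of these has probability of order $w^d$. By Chernoff's binomial bound, a union bound and (f1), every cube meeting $x+[-w,w]^d$ contains $nf(x)(\eta w)^d(1+o_p(1))$ design points, uniformly in $x\in\mathcal I$. So, up to factors $1+o_p(1)$, $\hat f_w(x)/f(x)$ lies between a lower and an upper Darboux sum of $K^*$ of mesh $\eta$. These sums tend to 1 as $\eta\to0$, uniformly in the position of the grid.

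Put $\psi:=1_{\mathcal I}\,g/f^2$ and $\hat\psi:=1_{\mathcal I}\,g/\hat f_w^2$. The event $\{\inf_{\mathcal I}\hat f_w<f_0/2\}$ depends only on the design and has probability tending to zero. On it we replace $\hat f_w$ by $f$, which affects no limit. Then
$$0\le\hat\psi\le C,\qquad \sup|\hat\psi-\psi|=o_p(1).\tag{2.2}$$

Throughout, $c$ and $C$ denote positive constants and $n$ is large. The symbol $E_X$ denotes expectation given the design, and $\lambda$ is Lebesgue measure. The norms of $L_2(dx)$, $L_2(\hat\psi\,dx)$ and $L_2(\mathcal I,G)$ are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_G$, so that $\|\cdot\|_n\le C\|\cdot\|$. Dominated convergence is used in its version for convergence in measure. Note that (h) gives $r_n=o(h^{d/2})$.

## 3 Consistency of $\hat\theta_n$

The aim of this section is the following rate for $\hat u:=\hat\theta_n-\theta_0$.

**Theorem 3.1** *Under $H_0$ and the basic conditions, $\hat u=O_p(r_n)$.*

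For any marks $\xi_1,\dots,\xi_n$, define two smoothers, both linear and monotone in the marks:
$$S\xi(x):=n^{-1}\sum_iK_i(x)\xi_i,\qquad W\xi(x,v):=n^{-1}h^d\sum_iK_i(x)K_i(x+hv)\xi_i .$$
When $\xi$ is a function of $(X,Y)$, the marks are $\xi_i=\xi(X_i,Y_i)$, and we put $p_\xi(x):=f(x)E(\xi|X=x)$.

For $u\in\Theta-\theta_0$ let $\Delta_u:=1_{\mathcal J}(m_{\theta_0+u}-m_{\theta_0})$, and let $\dot m:=1_{\mathcal J}\dot m_{\theta_0}$. Observations with $X_i\notin\mathcal J$ contribute nothing to our statistics. We may therefore take $\hat\varepsilon_i=\varepsilon_i-\Delta_{\hat u}(X_i)$ for all $i$, and
$$T_n(\theta_0+u)=\|S\varepsilon-S\Delta_u\|_n^2.\tag{3.1}$$

**Lemma 3.1** *Assume (f1), (k) and (h). If $\xi=\xi(X,Y)$ and $E\xi^2<\infty$, then*

*(a) $\|S\xi-K_h*p_\xi\|=O_p(r_n)$ and $\|K_h*p_\xi-p_\xi\|\to0$;*

*(b) $\iint[W\xi(x,v)-p_\xi(x)\kappa(v)]^2\,dx\,dv=o_p(1)$.*

**Lemma 3.2** *Under the basic conditions there is a $c>0$ such that, with probability tending to one, $\|S\Delta_u\|_n\ge c|u|$ for all $u\in\Theta-\theta_0$.*

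**Proof of Theorem 3.1.** Since $p_\varepsilon=0$, Lemma 3.1(a) gives $\|S\varepsilon\|_n=O_p(r_n)$. By (3.1) and the inequality $T_n(\hat\theta_n)\le T_n(\theta_0)$, we have $\|S\Delta_{\hat u}\|_n\le2\|S\varepsilon\|_n$. Now apply Lemma 3.2. □

**Proof of Lemma 3.1.** Because $f$ is bounded, $p_\xi\in L_2(dx)$. Hence
$$\omega(h):=\sup_{t\in[-h,h]^d}\|p_\xi(\cdot-t)-p_\xi\|\to0 .$$
Let $L\ge0$ be square integrable and vanish off $[-1,1]^d$. The average $n^{-1}\sum_iL_h(\cdot-X_i)\xi_i$ has mean $L_h*p_\xi$ and integrated variance at most $r_n^2\|L\|^2E\xi^2$. By Minkowski's inequality, its bias satisfies
$$\Big\|L_h*p_\xi-p_\xi\int L\Big\|\le\omega(h)\int L\le2^{d/2}\omega(h)\|L\| .$$
Taking $L=K$ proves (a). For $L=K(\cdot)K(\cdot+v)$ the average is $W\xi(\cdot,v)$, and we have $\int L=\kappa(v)$ and $\int\|L\|^2dv=\|K\|^4$. So the integral in (b) has mean at most $\|K\|^4\{r_n^2E\xi^2+2^d\omega^2(h)\}\to0$. □

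Part (a) and (2.2) show that
$$\|S\alpha\|_n=\|\alpha\|_G+o_p(1)\qquad\text{whenever }E\alpha^2(X)<\infty.\tag{3.2}$$

**Proof of Lemma 3.2.** For $0<r\le\infty$, with $u$ ranging over $\Theta-\theta_0$, let
$$R_r(x):=\sup_{0<|u|\le r}\frac{|\Delta_u(x)-u^T\dot m(x)|}{|u|}.$$
Differentiability gives $R_r\downarrow0$ pointwise as $r\downarrow0$. By (m5) and the mean value theorem,
$$\max_{i\le n}R_{kr_n}(X_i)=o_p(h^{d/2}),\qquad k<\infty.\tag{3.3}$$
Since the $X_i$ are i.i.d., (3.3) forces $nP(R_{r_n}(X)>1)\to0$. The numerator in $R_r$ is bounded, so $R_{r_n}(x)\le1$ implies $R_\infty(x)\le C/r_n$. As $1/r_n\asymp n^{(1-ad)/2}$, it follows that
$$P(R_\infty(X)>t)=O(t^{-2/(1-ad)}),\qquad t\to\infty .$$
The exponent $2/(1-ad)$ exceeds 2, so $ER_\infty^2(X)<\infty$. Since $g\le Cf$ on $\mathcal I$, dominated convergence gives $\|R_r\|_G\to0$ as $r\downarrow0$.

Let $s^2>0$ be the least eigenvalue of $\Sigma_0$, and fix $r$ with $\|R_r\|_G<s/2$. By (3.2) and polarization, $\|u^TS\dot m\|_n^2=u^T(\Sigma_0+o_p(1))u$. Hence, uniformly in $|u|\le r$,
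$$\|S\Delta_u\|_n\ge\|u^TS\dot m\|_n-|u|\,\|SR_r\|_n\ge|u|\,(s/2-o_p(1)).$$

Next, (m3) gives $\|S\Delta_u-S\Delta_{u'}\|_n\le C|u-u'|^\beta\|S1\|_n$. So the convergence $\|S\Delta_u\|_n\to\|\Delta_u\|_G$ in (3.2) is uniform on the compact set $\Theta-\theta_0$. The limit is continuous, and by (m2) it is bounded away from zero on $|u|\ge r$. Since $|u|$ is bounded, the lemma follows. □

**Remark 3.1** Apart from ensuring that $\hat\theta_n$ exists, (m3) is used only in Lemma 3.2. If $G(\partial\mathcal I)=0$, it is needed there only on $\mathcal I$. Indeed, with $\mathcal I_h:=\{x:x+[-h,h]^d\subset\mathcal I\}$ we have $\|S\Delta_u\|_n\ge\|1_{\mathcal I_h}S(1_{\mathcal I}\Delta_u)\|_n$. Relation (3.2) remains true with the factor $1_{\mathcal I_h}$, so the same proof applies to the right hand side.

## 4 Asymptotic distribution of $\hat\theta_n$

This section proves Theorem 4.1 of K-N, using second moments only. Let
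$$\dot\mu_h:=K_h*(f\dot m),\qquad V_n:=\int(S\varepsilon)\,\dot\mu_h\,\psi\,dx,\qquad \Sigma:=\int_{\mathcal I}\frac{\sigma^2\dot m\dot m^Tg^2}{f}\,dx .$$
The vector $V_n$ is the $S_n$ of K-N. Let $\hat V_n$ be $V_n$ with $\hat\psi$ in place of $\psi$. The functions $\dot\mu_h$ are uniformly bounded and tend to $f\dot m$ in $L_2(dx)$.

**Theorem 4.1** *Under $H_0$ and the basic conditions,*
$$n^{1/2}(\hat\theta_n-\theta_0)=\Sigma_0^{-1}n^{1/2}V_n+o_p(1)\longrightarrow_d\mathcal N_q(0,\Sigma_0^{-1}\Sigma\Sigma_0^{-1}).$$
*Moreover, $T_n(\hat\theta_n)-T_n(\theta_0)=O_p(n^{-1})$.*

The proof uses one lemma.

**Lemma 4.1** *Under the same conditions, $\hat V_n=V_n+o_p(n^{-1/2})$ and $n^{1/2}V_n\longrightarrow_d\mathcal N_q(0,\Sigma)$.*

**Proof of Theorem 4.1.** Fix $k$. By Lemma 3.1(a), (3.3) and $r_n=o(h^{d/2})$, uniformly in $|u|\le kr_n$,
$$\|S\Delta_u-u^T\dot\mu_h\|_n\le|u|\Big\{\|S\dot m-\dot\mu_h\|_n+\|S1\|_n\max_iR_{kr_n}(X_i)\Big\}=|u|\,o_p(h^{d/2}).$$
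Also $h^{d/2}\|S\varepsilon\|_n=O_p(n^{-1/2})$. Expanding (3.1) therefore gives, uniformly in $|u|\le kr_n$,
$$T_n(\theta_0+u)-T_n(\theta_0)=-2u^T\hat V_n+u^T\Sigma_0u+o_p(n^{-1/2}|u|+|u|^2).\tag{4.1}$$

By Theorem 3.1 we may take $u=\hat u$. The left hand side is then nonpositive, and $\hat V_n=O_p(n^{-1/2})$. Hence $\hat u=O_p(n^{-1/2})$, and both sides of (4.1) are $O_p(n^{-1})$.

We may also take $u=u^*:=\Sigma_0^{-1}\hat V_n$, because $\theta_0+u^*\in\Theta$ with probability tending to one. Subtracting the two expansions,
$$0\ge T_n(\hat\theta_n)-T_n(\theta_0+u^*)=(\hat u-u^*)^T\Sigma_0(\hat u-u^*)+o_p(n^{-1}).$$
Thus $\hat u=u^*+o_p(n^{-1/2})$, and Lemma 4.1 finishes the proof. □

**Proof of Lemma 4.1.** We have $V_n=n^{-1}\sum_i\varepsilon_i\gamma_h(X_i)$ with $\gamma_h:=K_h*(\psi\dot\mu_h)$, and similarly for $\hat V_n$. Given the design, the $\varepsilon_i$ are independent and centered. So by (2.2),
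$$nE_X|\hat V_n-V_n|^2\le C\sup|\hat\psi-\psi|^2\;n^{-1}\sum_i\sigma^2(X_i)=o_p(1).$$
The $\gamma_h$ are uniformly bounded and tend to $\gamma:=\psi f\dot m$ in $L_2(dx)$. By dominated convergence,
$$nE\Big|V_n-n^{-1}\sum_i\varepsilon_i\gamma(X_i)\Big|^2=\int|\gamma_h-\gamma|^2\sigma^2f\,dx\to0 .$$
The vectors $\varepsilon_i\gamma(X_i)$ are i.i.d. and centered with covariance matrix $\Sigma$, so the classical central limit theorem applies. □

Theorem 4.1, (3.3) and the boundedness of $\dot m$ give $\max_i|\Delta_{\hat u}(X_i)|=O_p(n^{-1/2})$. Consequently there are $\delta_n=O_p(n^{-1/2})$ such that
$$|\hat\varepsilon_i^2-\varepsilon_i^2|\le\delta_n(1+|\varepsilon_i|),\qquad 1\le i\le n.\tag{4.2}$$

## 5 Asymptotic distribution of the minimized distance

We now come to the main result.

**Theorem 5.1** *Under $H_0$, the basic conditions and (e4),*
$$nh^{d/2}\big(T_n(\hat\theta_n)-\hat C_n\big)\longrightarrow_d\mathcal N_1(0,\Gamma),\qquad \hat\Gamma_n=\Gamma+o_p(1).$$

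In particular, if $\Gamma>0$, then $\hat\Gamma_n/\Gamma\to1$ in probability. Comparing $nh^{d/2}\hat\Gamma_n^{-1/2}|T_n(\hat\theta_n)-\hat C_n|$ with the upper $\alpha/2$ standard normal quantile then gives a test of asymptotic size $\alpha$.

For a weight $\phi\ge0$ that vanishes off $\mathcal I$, define
$$b_{ij}(\phi):=n^{-1}h^{d/2}\int K_iK_j\phi\,dx,$$
$$Q(\phi):=\sum_{i\ne j}b_{ij}(\phi)\varepsilon_i\varepsilon_j,\qquad N(\phi,\xi):=2\sum_{i\ne j}b_{ij}^2(\phi)\xi_i\xi_j .$$
Write $b_{ij}^2$ as a double integral in $x$ and $y$, sum over all $i$ and $j$, and substitute $y=x+hv$. For nonnegative marks this yields the identity
$$\sum_{i,j}b_{ij}^2(\phi)\xi_i\xi_j=\iint\phi(x)\phi(x+hv)\,[W\xi(x,v)]^2\,dx\,dv.\tag{5.1}$$
The diagonal coefficients satisfy
$$b_{ii}(\phi)\le n^{-1}h^{-d/2}\|K\|^2\sup\phi.\tag{5.2}$$

The theorem follows from three lemmas, each stated under its conditions. The last one is needed only because $K$ is merely square integrable, so that $\hat f_h$ need not be uniformly consistent.

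**Lemma 5.1** *Let $\phi_n$ be random weights with $0\le\phi_n\le C$ and $\int|\phi_n-\psi|\,dx=o_p(1)$. Then $N(\phi_n,\sigma^2)$ and $N(\phi_n,\hat\varepsilon^2)$ both tend to $\Gamma$ in probability.*

**Lemma 5.2** *$Q(\hat\psi)\longrightarrow_d\mathcal N_1(0,\Gamma)$.*

**Lemma 5.3** *The set $A_n:=\{x\in\mathcal I:\hat f_h(x)<f_0/2\}$ satisfies $\lambda(A_n)=o_p(n^{-2})$.*

**Proof of Theorem 5.1.** Separating the diagonal of $T_n(\theta_0)$ gives the exact decomposition
$$nh^{d/2}\big(T_n(\hat\theta_n)-\hat C_n\big)=Q(\hat\psi)+nh^{d/2}\big(T_n(\hat\theta_n)-T_n(\theta_0)\big)+\sum_ib_{ii}(\hat\psi)(\varepsilon_i^2-\hat\varepsilon_i^2).$$
The second term is $O_p(h^{d/2})$ by Theorem 4.1. The third is $O_p(r_n)$ by (4.2) and (5.2). Lemma 5.2 now proves the first claim.

For the second claim, note that $\hat\Gamma_n=N(1_{\mathcal I}\,g/\hat f_h^2,\hat\varepsilon^2)$. The truncated weight $\phi_n:=1_{\mathcal I\setminus A_n}\,g/\hat f_h^2$ is bounded by a constant, and $|\phi_n-\psi|\le C1_{\mathcal I}|\hat f_h-f|$. Since $\hat f_h=S1$, Lemmas 3.1(a) and 5.1 give $N(\phi_n,\hat\varepsilon^2)=\Gamma+o_p(1)$.

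Because $K_i\le n\hat f_h$, the truncation changes each $b_{ij}$ by at most $Cn\lambda(A_n)$. By the Euclidean triangle inequality and Lemma 5.3,
$$\big|\hat\Gamma_n^{1/2}-N(\phi_n,\hat\varepsilon^2)^{1/2}\big|\le Cn\lambda(A_n)\sum_i\hat\varepsilon_i^2=o_p(1).\qquad\Box$$

**Proof of Lemma 5.1.** By (e4), Lemma 3.1(b) applies to $\xi=\sigma^2(X)$ and to $\xi=\varepsilon^2$. In both cases $W\xi\to\sigma^2f\kappa$ in $L_2(dx\,dv)$, in probability. The same is true for $\xi=\hat\varepsilon^2$, since (4.2) gives $|W\hat\varepsilon^2-W\varepsilon^2|\le\delta_nW(1+|\varepsilon|)$.

In each case, (5.2) bounds the diagonal terms of (5.1) by $Cr_n^2\,n^{-1}\sum_i\xi_i^2=o_p(1)$. Therefore
$$N(\phi_n,\xi)=2\iint\phi_n(x)\phi_n(x+hv)\,\sigma^4(x)f^2(x)\kappa^2(v)\,dx\,dv+o_p(1).$$
The function $\kappa$ vanishes off $[-2,2]^d$. Uniformly for $v$ in that cube, the $L_1$ continuity of translation gives
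$$\int|\phi_n(x)\phi_n(x+hv)-\psi^2(x)|\,dx\le C\int|\phi_n-\psi|\,dx+C\int|\psi(x+hv)-\psi(x)|\,dx=o_p(1).$$
By dominated convergence, $N(\phi_n,\xi)$ tends in probability to $2\int\psi^2\sigma^4f^2\,dx\int\kappa^2dv=\Gamma$. □

**Proof of Lemma 5.2.** We work given the design, and write $\|Z\|_4:=(E_XZ^4)^{1/4}$. Put $\tau(x):=\{E(\varepsilon^4|X=x)\}^{1/2}$. Then $\tau_i=\|\varepsilon_i\|_4^2$ and $E\tau^2(X)<\infty$.

We begin with a moment bound. Suppose $E_X(Z'|Z)=0$, $\|Z\|_4=s$ and $\|Z'\|_4=t$. By Hölder's inequality,
$$E_X(Z+Z')^4\le s^4+6s^2t^2+4st^3+t^4\le(s^2+4t^2)^2 .$$
By induction, $\|\sum_jD_j\|_4^2\le4\sum_j\|D_j\|_4^2$ for martingale differences $D_j$. Apply this to $D_j=2\varepsilon_j\sum_{i<j}b_{ij}\varepsilon_i$, and again to each inner sum, which is independent of $\varepsilon_j$. For every bounded weight $\phi$ determined by the design, we obtain
$$\|Q(\phi)\|_4^2\le64\sum_{i<j}b_{ij}^2(\phi)\tau_i\tau_j.\tag{5.3}$$

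Next, tile $\mathbb R^d$ by cubes of side $h^{1/2}$, and number the $O(h^{-d/2})$ tiles that meet $\mathcal I$ by $k=1,2,\dots$. Let $B_k$ consist of the $x\in\mathcal I$ for which $x+[-h,h]^d$ lies in the interior of the $k$th tile. Let $B_0$ be the rest of $\mathcal I$. Each tile contributes at most a fraction $2dh^{1/2}$ of its volume to $B_0$, so $\max_{k\ge0}\lambda(B_k)\to0$. By linearity,
$$Q(\hat\psi)=\sum_{k\ge0}Q_k,\qquad Q_k:=Q(\hat\psi1_{B_k}).$$
For $k\ge1$, $Q_k$ involves only those $\varepsilon_i$ whose $X_i$ lies in the $k$th tile. Thus $Q_1,Q_2,\dots$ are conditionally independent and centered.

By (5.3), (5.1) and (2.2),
$$\|Q_k\|_4^2\le C\nu_k,\qquad \nu_k:=\int_{B_k}\int[W\tau(x,v)]^2\,dv\,dx,\qquad k\ge0 .$$
Lemma 3.1(b) shows that $\sum_k\nu_k=O_p(1)$. Since $p_\tau^2$ is integrable, it also shows that
$$\max_{k\ge0}\nu_k\le2\iint(W\tau-p_\tau\kappa)^2\,dx\,dv+2\|\kappa\|^2\max_{k\ge0}\int_{B_k}p_\tau^2\,dx=o_p(1).$$
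In particular, $E_XQ_0^2=o_p(1)$. By Lemma 5.1, $E_XQ^2(\hat\psi)=N(\hat\psi,\sigma^2)=\Gamma+o_p(1)$. Hence
$$\sum_{k\ge1}E_XQ_k^2=\Gamma+o_p(1),\qquad \sum_{k\ge1}E_XQ_k^4\le C\max_k\nu_k\sum_k\nu_k=o_p(1).$$

If $\Gamma=0$, the first relation already proves the lemma. Otherwise these are Lyapunov's conditions. Every subsequence has a further subsequence along which they hold for almost every design. Along it, the conditional characteristic function of $\sum_{k\ge1}Q_k$ tends to $e^{-\Gamma t^2/2}$ almost surely. Taking expectations and using $Q_0=o_p(1)$ completes the proof. □

**Proof of Lemma 5.3.** Uniformly in $x\in\mathcal I$, we have $EK_1(x)\ge3f_0/4$ and $EK_1^2(x)\le Ch^{-d}$. Since $e^{-y}\le1-y+y^2$ for $y\ge0$, Markov's inequality gives, for $t>0$,
$$P\big(\hat f_h(x)<f_0/2\big)\le e^{ntf_0/2}\big(Ee^{-tK_1(x)}\big)^n\le\exp\{n(Ct^2h^{-d}-tf_0/4)\}.$$
Take $t=f_0h^d/(8C)$ and integrate over $\mathcal I$. This gives $E\lambda(A_n)\le\lambda(\mathcal I)e^{-cnh^d}$, which is $o(n^{-2})$ by (h). □

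**Remark 5.1** *One window width suffices.* If $K$ is bounded and Riemann integrable, conditions (k) and (h) allow $K^*=K$ and $w=h$. Theorems 4.1 and 5.1 then hold with the ordinary Nadaraya-Watson denominator. The second window width of K-N is therefore not needed for these two results.

**Remark 5.2** *$H_0$ on $\mathcal I$ alone is not enough.* Take $d=1$, $\mathcal I=[0,1]$, $g=1$, $m_\theta\equiv\theta\in[-1,1]$ and $\mu=1_{\mathcal I^c}$, so that $\mu=m_0$ on $\mathcal I$. The ratio $K_h*(f\mu)/(K_h*f)$ vanishes on $[h,1-h]$ and exceeds $1/4$ on some interval $[0,ch]$. Since $r_n^2=o(h)$, Lemma 3.1(a) shows that $\inf_\theta T_n(\theta)$ is at least a constant multiple of $h$ with probability tending to one. But $\hat C_n=O_p(r_n^2)$, so $nh^{1/2}(T_n(\hat\theta_n)-\hat C_n)\to\infty$ in probability. Some convention on $\mu$ just outside $\mathcal I$, such as the one in (s), is thus needed for the theorem to be true.
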